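# A short proof of the convergence criterion for the invariant polytope algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite irreducible family of real matrices and finitely many candidate products with real nonzero leading eigenvalues. Guglielmi and Protasov showed that the invariant polytope algorithm terminates exactly when the candidates are dominant, their leading eigenvalues are unique and simple, and the balancing vector is admissible. We give a short self-contained proof of both implications. Beyond linear algebra and compactness, it uses only the continuity of the spectral radius, König's lemma, and basic properties of simple words. Under the first two conditions we also obtain a formula for an admissible balancing vector.

## 1. Introduction

The *joint spectral radius* of a family $\mathcal A=\{A_1,\dots,A_m\}$ of real $d\times d$ matrices, introduced by Rota and Strang [10], measures the fastest growth of their products:
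$$
\rho(\mathcal A)=\lim_{k\to\infty}\ \max_{s_1,\dots,s_k}\|A_{s_k}\cdots A_{s_1}\|^{1/k}.
$$
A product $\Pi$ of length $k$ gives the lower bound $\rho_c=\rho(\Pi)^{1/k}$. This bound is exact if some symmetric polytope $P$ with nonempty interior satisfies $A_sP\subset\rho_cP$ for all $s$. The *invariant polytope algorithm* tries to build such a polytope from the images of a leading eigenvector of $\Pi$; see [3, 1].

Guglielmi and Protasov determined when the construction stops, first for one candidate product [1, Theorem 4] and then for several [2, Theorem 1]. Their criterion is also used in later work on the algorithm [5, 6].

In [2], the necessity of dominance and of a unique simple leading eigenvalue is referred to the argument in [1]. The proof of sufficiency uses the boundedness theorem of Berger and Wang, a quantitative eigenvalue perturbation bound, and a lemma on subwords of powers. It shows that the leading eigenvectors of all cyclic permutations of the candidates are pairwise non-collinear, and then locates approximate fixed vectors near them.

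We prove the criterion of [2], under the same assumptions, without these ingredients. The proof rests on three observations.

* If the algorithm stops, one fixed power of any product sends all vertices strictly inside the polytope, with at most one exception. All three necessary conditions follow from this single inequality.
* One estimate for the return to a leading eigenvector both bounds all products and handles the trajectories that leave a root and come back to it.
* Eventual periodicity of a non-decaying trajectory follows from the pigeonhole principle, applied to blocks with a *common starting point*. Consecutive blocks need not be matched, so their eigenvectors play no role.

Several ideas are taken from earlier work. The tree of vertices and the study of a limit point of an infinite branch come from [1, 2]. The rank-one limit in Lemma 2 is the device behind the stopping rule in [1, Lemma 1]. Bounding an irreducible semigroup through one linear functional is a known argument; cf. [9]. The conclusion of Lemma 3 is not claimed as new: for one dominant product, Protasov and Jungers [8] derive it from an estimate in [1], and Protasov [7] describes the trajectories of fastest growth. Our contribution is the shorter route.

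Section 2 describes the algorithm. Section 3 proves the criterion and the formula for the balancing vector. Section 4 treats extra initial vertices.

## 2. Statement of the problem

Words in the alphabet $\{1,\dots,m\}$ are read in the order in which the matrices act. For $w=s_1\dots s_k$ we put $|w|=k$ and $A_w=A_{s_k}\cdots A_{s_1}$. The empty word gives the identity, and $w^\infty=www\dots$ A nonempty word is *simple* if it is not a power of a shorter one.

Every nonempty word is a power of exactly one simple word, and the cyclic shifts of a simple word are simple and pairwise distinct [4, §1.3]. In particular, for a simple word $\omega$ and a nonempty word $b$,
$$
b^{|\omega|}=\omega^{|b|}\quad\Longrightarrow\quad b\ \text{ is a power of }\ \omega. \tag{1}
$$

We work throughout in the setting of [2]. The matrices have already been divided by the common value $\rho_c>0$ of the candidates.

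**Assumption 1.** The family $\mathcal A$ is irreducible, i.e., it has no common invariant subspace except $\{0\}$ and $\mathbb R^d$. The candidates are $\Pi_i=A_{\pi_i}$, $i=1,\dots,r$, where the words $\pi_i$ are simple and none is a cyclic shift of another. For each $i$ we have $\rho(\Pi_i)=1$, and a real vector $v_i\ne0$ with $\Pi_iv_i=\pm v_i$ is fixed.

Let $\Omega$ be the set of all cyclic shifts of $\pi_1,\dots,\pi_r$, and let $n=\max_i|\pi_i|$. We write $\operatorname{absco}X$ for the convex hull of $X\cup(-X)$.

**The invariant polytope algorithm** [1, 2].

*Initialization.* Choose a *balancing vector* $\alpha=(\alpha_1,\dots,\alpha_r)$ with positive entries. For each splitting $\pi_i=aa'$ with $a'$ nonempty, attach to the shift $\omega=a'a$ the *root point* $h_\omega=\alpha_iA_av_i$. Set $\mathcal V_0=\mathcal R_0=\{h_\omega:\omega\in\Omega\}$.

*The $k$-th iteration, $k\ge1$.* Start with $\mathcal V_k=\mathcal V_{k-1}$ and $\mathcal R_k=\varnothing$. For each $x\in\mathcal R_{k-1}$ and each letter $s$, test the point $A_sx$. If it is interior to the current $\operatorname{absco}\mathcal V_k$, *discard* it. Otherwise put it in both $\mathcal V_k$ and $\mathcal R_k$. In the first iteration, $h_\omega$ is processed only with the letters different from the first letter of $\omega$. That letter merely takes $h_\omega$, up to sign, to the next point of its root.

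*Termination.* Stop when $\mathcal R_k=\varnothing$.

**Remark 1.** The omission of the steps along a root is explicit in [1, §2.1] and implicit in the pseudocode of [2]. A tested point that is not interior is kept even if it has occurred before. The criterion needs this rule: for $d=1$, $A_1=1$, $A_2=-1$ and the single candidate $A_1$, dropping repeated points would stop the algorithm, although $A_1$ is not dominant.

The problem is to decide for which candidates and which $\alpha$ the algorithm terminates.

## 3. The main results

### 3.1. Definitions and auxiliary facts

**Definition 1** [2]. The candidates are *dominant* if there is $\gamma<1$ such that $\rho(A_b)\le\gamma$ for every nonempty word $b$ that is not a power of a word in $\Omega$.

The leading eigenvalue of $\Pi_j$ is *unique and simple* if the other $d-1$ eigenvalues, counted with algebraic multiplicity, have modulus less than one. In that case $\Pi_j^T$ has a leading eigenvector $v_j^*$ with $(v_j^*,v_j)=1$, and
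$$
\lim_{k\to\infty}\Pi_j^{2k}x=(v_j^*,x)\,v_j,\qquad x\in\mathbb R^d. \tag{2}
$$
When this holds for all $j$, we put
$$
q_j(x)=\sup_w|(v_j^*,A_wx)|,\qquad q_{ij}=q_j(v_i),
$$
where $w$ runs over all finite words, including the empty one.

**Definition 2** [2]. The vector $\alpha$ is *admissible* if $\alpha_iq_{ij}<\alpha_j$ whenever $i\ne j$.

A *node* is a pair $(\omega,w)$, where $\omega\in\Omega$ and the word $w$ either is empty or begins with a letter other than the first letter of $\omega$. Its *level* is $|w|$, and its *point* is $A_wh_\omega$. Every element of $\mathcal V_k$ is the point of a node. For an arbitrary word $w$, following the root as long as possible gives
$$
A_wh_\omega=\pm A_{w'}h_{\omega'}. \tag{3}
$$
Here $(\omega',w')$ is a node, $\omega'$ is a shift of $\omega$, and $w'$ is what remains of $w$ after deleting its longest common prefix with $\omega^\infty$.

Let $P_k=\operatorname{absco}\mathcal V_k$ be the polytope at the end of iteration $k$. These polytopes increase with $k$. If the algorithm stops, we keep the sequence constant from then on.

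**Lemma 1.** *For all $s$ and $k$ we have $A_sP_{k-1}\subset P_k$. The origin is interior to $P_{k_0}$ for some $k_0$.*

*Proof.* If $x\in\mathcal V_{k-1}$, then $A_sx$ is a root point up to sign, or has been tested by the end of iteration $k$. Kept or discarded, it lies in $P_k$. Hence $A_wh_\omega\in P_{|w|}$ for all $w$ and $\omega$. These vectors span $\mathbb R^d$ by irreducibility, so some $P_{k_0}$ contains a basis. $\square$

In the next two lemmas, **the candidates are assumed to be dominant, with unique and simple leading eigenvalues.**

**Lemma 2.** *If $w$ is not of the form $\pi_j^k$, $k\ge0$, then*
$$
|(v_j^*,A_wv_j)|\le\gamma. \tag{4}
$$
*Moreover, the set of all products $A_w$ is bounded.*

*Proof.* Let $2k\ge n$, and suppose that $w\pi_j^{2k}$ is a power of some $\omega\in\Omega$. Its last $|\omega||\pi_j|$ letters give $\pi_j^{|\omega|}=\omega^{|\pi_j|}$. By (1), $\omega=\pi_j$, so $w$ has the excluded form. Therefore $\rho(\Pi_j^{2k}A_w)\le\gamma$. By (2), these matrices converge to the operator $x\mapsto(v_j^*,A_wx)v_j$, whose spectral radius is $|(v_j^*,A_wv_j)|$. This proves (4).

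It follows that $|(v_1^*,A_wv_1)|\le1$ for every word $w$. Applying this to the word $awb$ gives
$$
|(A_b^Tv_1^*,\,A_wA_av_1)|\le1\qquad\text{for all words }a,w,b.
$$
The family and its transpose are both irreducible. We can thus choose one basis among the vectors $A_av_1$ and another among the vectors $A_b^Tv_1^*$. The last inequality then bounds $A_w$ uniformly in $w$. $\square$

**Lemma 3.** *If an infinite word $s_1s_2\dots$ is not of the form $w\pi_j^\infty$ for any $w$ and $j$, then every trajectory $x_k=A_{s_k}\cdots A_{s_1}x_0$ tends to zero.*

*Proof.* Fix $t$. Only finitely many of the words $s_{t+1}\dots s_k$, $k>t$, are powers of words in $\Omega$. Otherwise one word $\omega$ would serve infinitely often, and $s_{t+1}s_{t+2}\dots=\omega^\infty$, which ends with some $\pi_j^\infty$. Hence, for each $t$,
$$
\rho(A_{s_k}\cdots A_{s_{t+1}})\le\gamma\qquad\text{for all sufficiently large }k.
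$$

The trajectory is bounded by Lemma 2. Let $u$ be any of its limit points. Choose successively $t_1<t_2<\cdots$ so that $x_{t_l}\to u$ and the product $G_l$ applied between times $t_l$ and $t_{l+1}$ has $\rho(G_l)\le\gamma$. By Lemma 2, the matrices $G_l$ have a limit point $G$. Since $G_lx_{t_l}=x_{t_{l+1}}$, we get $Gu=u$. But $\rho(G)\le\gamma<1$, so $u=0$. $\square$

### 3.2. The criterion of convergence

**Theorem 1** (Guglielmi and Protasov [2]). *Under Assumption 1, the algorithm terminates after finitely many iterations if and only if*

(i) *the products $\Pi_1,\dots,\Pi_r$ are dominant;*

(ii) *their leading eigenvalues are unique and simple;*

(iii) *the balancing vector $\alpha$ is admissible.*

*Proof.* **Necessity.** Let $\mathcal R_N=\varnothing$. By Lemma 1, $P=P_N$ is the unit ball of a norm in which $\|A_s\|\le1$ for all $s$. The finitely many discarded points are interior to $P$, so they lie in $\mu P$ for some $\mu\in(0,1)$. Every branch of nodes meets a discarded point by level $N$, and the norm cannot increase afterwards. Thus the point of every node of level at least $N$ lies in $\mu P$.

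Put $L=N+n$. We claim that, for every nonempty word $b$ and every node $(\omega,w)$ with point $x$,
$$
\|A_b^Lx\|\le\mu,\qquad\text{unless $w$ is empty and $b$ is a power of $\omega$.} \tag{5}
$$
If $w$ is nonempty, then $(\omega,wb^L)$ is a node of level greater than $N$. If $w$ is empty and $b$ is not a power of $\omega$, then by (1) the word $b^L$ departs from $\omega^\infty$ within its first $n$ copies of $b$. By (3), $A_b^Lx$ is again, up to sign, the point of a node of level greater than $N$. This proves (5).

(i) If $b$ is not a power of a word in $\Omega$, then (5) applies to all of $\mathcal V_N$. So $\|A_b^L\|\le\mu$, and $\rho(A_b)\le\mu^{1/L}<1$.

(ii) For $b=\pi_j$, there is just one exceptional node in (5). It has $\omega=\pi_j$, and its point is $\alpha_jv_j$. Let $\bar P$ be the image of $P$ in $\mathbb R^d/\mathbb Rv_j$. The operator induced there by $\Pi_j^L$ maps $\bar P$ into $\mu\bar P$. Hence the remaining $d-1$ eigenvalues of $\Pi_j$ have modulus at most $\mu^{1/L}$.

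(iii) Let $f(x)=|(v_j^*,x)|$ and $M=\max_Pf>0$. By (5) with $b=\pi_j$, the point $x$ of every non-exceptional node satisfies
$$
f(x)=f(\Pi_j^Lx)\le\mu M. \tag{6}
$$
The maximum $M$ is attained on $\mathcal V_N$, so $M=f(\alpha_jv_j)=\alpha_j$. For $i\ne j$, each vector $\alpha_iA_wv_i$ is by (3), up to sign, the point of a node whose first entry is a shift of $\pi_i$. Such a node is not exceptional, and (6) yields $\alpha_iq_{ij}\le\mu\alpha_j<\alpha_j$.

**Sufficiency.** Suppose that (i)–(iii) hold and the algorithm never stops. Each point of $\mathcal R_k$ is produced from a point of $\mathcal R_{k-1}$, and these sets are finite. König's lemma gives $\omega\in\Omega$ and an infinite word $s_1s_2\dots$, with $s_1$ different from the first letter of $\omega$, such that
$$
x_k=A_{s_k}\cdots A_{s_1}h_\omega\in\mathcal R_k\qquad\text{for all }k.
$$
Write $\pi_i=aa'$ and $\omega=a'a$, so that $h_\omega=\alpha_iA_av_i$. Then $(x_k)$ is a tail of the trajectory of $\alpha_iv_i$ under the word $\sigma=as_1s_2\dots$, and $\sigma\ne a\omega^\infty=\pi_i^\infty$.

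We show that $(x_k)$ has a limit point $c\,\alpha_jv_j$ with $|c|<1$. If $\sigma$ does not end with any $\pi_j^\infty$, Lemma 3 gives this with $c=0$. If $\sigma=w\pi_j^\infty$, then (2) gives such a limit point with
$$
c=\frac{\alpha_i}{\alpha_j}\,(v_j^*,A_wv_i).
$$
For $j\ne i$, admissibility implies $|c|<1$. For $j=i$, the word $w$ is not of the form $\pi_i^k$, because $\sigma\ne\pi_i^\infty$; so $|c|\le\gamma$ by (4).

The polytope $P_{k_0}$ of Lemma 1 contains $\pm\alpha_jv_j$ and a neighbourhood of the origin. Therefore $c\,\alpha_jv_j$ is interior to it, and so is $x_k$ for some $k>k_0$. This point is discarded in iteration $k$, contrary to $x_k\in\mathcal R_k$. $\square$

**Remark 2.** A terminating run supplies an explicit constant. The number $\mu^{1/(N+n)}$ can serve as $\gamma$ in Definition 1, and it also bounds the moduli of the non-leading eigenvalues of every candidate.

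### 3.3. A formula for an admissible balancing vector

The existence of an admissible vector is proved in [2, Theorem 2] by examining all cycles on $\{1,\dots,r\}$. Estimate (4) allows us to write one down.

**Theorem 2.** *Under Assumption 1 and conditions* (i) *and* (ii), *the vector with entries $\alpha_j=\sum_{l=1}^r q_{lj}$ is admissible.*

*Proof.* By Lemma 2, all $q_{lj}$ are finite and $q_{jj}=1$. By (2), for all words $w,w'$,
$$
(v_i^*,A_wv_l)\,(v_j^*,A_{w'}v_i)=\lim_{k\to\infty}\bigl(v_j^*,A_{w\pi_i^{2k}w'}\,v_l\bigr).
$$
Hence $q_{li}q_{ij}\le q_{lj}$ for all $l,i,j$.

Now let $l=j\ne i$ and $2k\ge n$. The word $w\pi_i^{2k}w'$ is not a power of $\pi_j$. Otherwise its subword $\pi_i^{|\pi_j|}$ would equal $\omega^{|\pi_i|}$ for a shift $\omega$ of $\pi_j$, and (1) would give $\pi_i=\omega$. So (4) yields the strict inequality $q_{ji}q_{ij}\le\gamma<q_{jj}$. Summing over $l$, we obtain $\alpha_iq_{ij}<\alpha_j$. $\square$

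## 4. Extra initial vertices

To avoid flat polytopes, Guglielmi and Protasov add further points $y_1,\dots,y_p$ to $\mathcal V_0=\mathcal R_0$. These points are processed with all letters. The proof above also covers this variant and recovers [2, Theorem 3].

**Theorem 3.** *Under Assumption 1, the algorithm with extra initial vertices $y_1,\dots,y_p$ terminates if and only if* (i)–(iii) *hold and $q_j(y_l)<\alpha_j$ for all $j$ and $l$.*

*Proof.* Add a node $(y_l,w)$, of level $|w|$ and with point $A_wy_l$, for every $l$ and every word $w$. Lemma 1 is unchanged.

For necessity, (5) holds at all the new nodes without exception. So (i)–(iii) follow as before, and (6) gives $q_j(y_l)\le\mu\alpha_j$.

For sufficiency, it remains to exclude an infinite branch of kept points starting at some $y_l$. By Lemma 3 and (2), such a branch tends to zero or has a limit point $(v_j^*,A_wy_l)v_j$. Since $q_j(y_l)<\alpha_j$, in both cases it has a limit point interior to $P_{k_0}$, which gives the same contradiction. $\square$
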